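# Extrapolating From Late Respondents When a Survey Stops at Random: Exact Minimax Risk for Bounded Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated survey requests identify the average responses of successively more reluctant subjects, but estimating a population mean requires extrapolating to those who never respond. We ask how well this can be done when the outcome is bounded and its dependence on reluctance is unrestricted. Suppose that requests are valid instruments and that the survey stops at a random response rate, whose distribution is known and does not depend on the population. We obtain the large-sample minimax mean squared error in closed form, with an estimator that attains it. By this criterion, all response timing data together are worth at most one additional interview with a randomly chosen nonrespondent, and they can at most halve the root mean squared error. We construct designs that approach both limits.

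## 1 Introduction

Survey administrators often learn which subjects answered at once and which needed several reminders. A long-standing practice treats the late respondents as a guide to those who never answer (Armstrong and Overton, 1977). Harris, Eckhardt, and Goldfarb (2024), henceforth HEG, formalize the first step of this practice. Building on Behaghel et al. (2015) and Dutz et al. (2026), they show that a panel of requests and responses identifies the average response of each request's compliers. To reach the population mean, they add a normal selection model in the tradition of Heckman (1979). Other callback methods substitute other restrictions (Miao et al., 2025). We determine how much can be achieved with no restriction on the form of selection.

At a fixed response rate, timing does not narrow the bounds of Manski (1989), because responses may change abruptly just where the survey ends. That argument chooses the population with knowledge of the stopping point. Yet stopping points vary: the surveys in HEG's application ended after two to seven requests. If the stopping point is random, no single population can be least favorable for all of its values, and late respondents can be informative even in the worst case.

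Our main result solves this problem for outcomes in $[0,1]$ and any known distribution over finitely many stopping points. Theorem 1 gives the exact large-sample minimax risk among all estimators. Theorem 2 compares timing data with follow-up interviews of the kind proposed by Hansen and Hurwitz (1946). In large samples, a cross-section with $n+1$ nonrespondent interviews has minimax risk no larger than a request panel with $n$. For every $n$, there are designs in which the panel's value is arbitrarily close to that of the extra interview.

The closest work is that of Chen, Valiant, and Valiant (2020), whose criterion we use: the worst case over outcomes of the expected error under a known random sampling process. Their semidefinite program approximates the best *linear* estimator within a factor of $\pi/2$, and they show that nonlinear estimators can be strictly better in general. Brown-Cohen (2021) gives faster algorithms and constant lower bounds under a combinatorial condition. For the nested samples that requests generate, we find the exact value and prove that a linear estimator is optimal. The idea that random stopping makes an arbitrary sequence partly predictable comes from selective prediction (Drucker, 2013; Qiao and Valiant, 2019; Liu and Qiao, 2025). That literature obtains rates for a forecaster who also chooses which part of the future to predict. A survey analyst must predict all of it.

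In Section 3, we evaluate the bounds at the response rates of HEG's survey. There the optimal use of timing lowers the worst-case root mean squared error from 0.433, for the midpoint of Manski's bounds, only to 0.421.

## 2 Extrapolating With Multiple Requests

A *population* is a joint distribution of a requested variable $Y_i^*$ and a response aversion percentile $U_i$, which is uniform on $[0,1]$. We sample $N$ subjects independently and wish to estimate $\mu=\mathbb E[Y_i^*]$. As in HEG, $m(u)=\mathbb E[Y_i^*\mid U_i=u]$ is the marginal survey response function.

### 2.1 Modeling the End of the Survey

Let $r=1,\dots,K$ index the requests after which the survey can end. Their cumulative response rates are $0<P_1<\dots<P_K<1$. Set $P_0=0$, $P_{K+1}=1$, $\pi_r=P_r-P_{r-1}$, and $\pi_{\min}=\min_{r\le K}\pi_r$. Define

$$
m_r=\mathbb E[Y_i^*\mid P_{r-1}<U_i\le P_r],\qquad A_r=\mathbb E[Y_i^*\mid U_i>P_r].
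$$

Thus $m_1,\dots,m_K$ are local average responses, $m_{K+1}$ is the mean among subjects who never respond, and $A_r$ is the nonrespondent mean after request $r$.

The survey ends for everyone after request $\tau$. We write $w_r=\Pr(\tau=r)>0$ and $W_r=w_1+\dots+w_r$, with $W_0=0$. The collection $(P_r,w_r)_{r\le K}$ is the *design*.

### 2.2 Minimax Risk Assumptions

We first grant that requests work as intended.

**Condition 1 (Valid Requests):** Subject $i$ has responded by request $r$ if and only if $U_i\le P_r$, and their response equals $Y_i^*$.

The retained response choice is then $\hat S_{ir}=1(U_i\le P_r)$, and the retained response is $\hat Y_{ir}=\hat S_{ir}Y_i^*$. There are no time effects, delays, or reporting errors, so our lower bounds reflect only the difficulty of extrapolation.

**Condition 2 (Independent Stopping):** The design is known and is the same for every population under consideration. The stopping point $\tau$ is independent of the sample.

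**Condition 3 (Bounded Responses):** $Y_i^*\in[0,1]$.

Under these conditions, the minimax risk is

$$
\mathcal R_N=\inf_{\hat\mu}\ \sup_{\text{populations}}\ \sum_{r=1}^K w_r\,\mathbb E[(\hat\mu-\mu)^2\mid\tau=r].
$$

Estimators may be randomized, and they may use $\tau$ and the pair $(U_i,Y_i^*)$ for every respondent. Our lower bounds therefore cover any number of intermediate reminders. They also cover schemes that randomly withhold requests from some subjects, since the analyst can simulate these by discarding data. Our estimator in Theorem 1 needs only the sample versions of HEG's local average responses,

$$
\hat m_r=\frac{1}{N\pi_r}\sum_{i=1}^N(\hat Y_{ir}-\hat Y_{i,r-1}),\qquad r\le\tau .
$$

### 2.3 Minimax Risk Proof

Let $g$ be the greatest convex function on $[P_1,1]$ satisfying $g(P_r)\le 1/W_r$ for $r\le K$ and $g(1)\le0$. Write $g_r=g(P_r)$. This function is piecewise linear, with $g_1=1/W_1$ and $g_{K+1}=0$. It can have a kink only at a point $P_r$ where $g_r=1/W_r$. The function $1-p$ satisfies the constraints, so $g$ is positive on $[P_1,1)$ and hence strictly decreasing.

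Define $\tilde W_0=0$, and for $r\le K$ define

$$
\tilde W_r=\frac1{g_r}\ge W_r,\qquad \tilde w_r=\tilde W_r-\tilde W_{r-1}>0,\qquad Q_r=P_r+\pi_r\frac{\tilde W_{r-1}}{\tilde w_r}.
$$

Set $Q_{K+1}=1$. We call $Q_r$ the *virtual response rate*, because it has the form of a virtual cost in auction theory. The convexification plays the role of Myerson's (1981) ironing. Let

$$
b_r=\sum_{j\le r}\pi_jm_j+(Q_r-P_r)m_r+\frac{1-Q_r}{2}. \tag{1}
$$

This extrapolation extends the latest local average response out to the virtual response rate and imputes $1/2$ beyond it. Let $\hat b_r$ replace each $m_j$ by $\hat m_j$. When $\tau=r$, we report

$$
\hat\mu=\sum_{k}\lambda_{rk}\hat b_k,\qquad 
\lambda_{rk}=\frac{\text{length of }(W_{r-1},W_r]\cap(\tilde W_{k-1},\tilde W_k]}{w_r}. \tag{2}
$$

Because $\tilde W_r\ge W_r$, we have $\lambda_{rk}=0$ for $k>r$, so (2) uses only observed data. If $\tilde W=W$, it is simply $\hat b_\tau$.

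**Theorem 1:** *If Conditions 1–3 hold, then for every $N$,*

$$
V\le\mathcal R_N\le V+\frac1{N\pi_{\min}},\qquad\text{where}\qquad V=\frac14\sum_{r=2}^{K+1}\frac{\pi_r^2}{g_{r-1}-g_r}.
$$

*Estimator (2) satisfies the upper bound. The lower bound holds even if $Y_i^*$ is known to be binary.*

*Proof.* We first order the virtual response rates. For $2\le r\le K+1$, let $d_r=(g_{r-1}-g_r)/\pi_r$. These numbers are positive, and they are nonincreasing by convexity. Substitution gives

$$
Q_r=P_r+g_r/d_r=P_{r-1}+g_{r-1}/d_r .
$$

Hence $Q_{r+1}-Q_r=g_r(1/d_{r+1}-1/d_r)\ge0$ for $2\le r\le K$, with equality when $g$ has no kink at $P_r$. Since also $Q_1=P_1$ and $\tilde W_1=W_1$, every $r\le K$ satisfies

$$
P_r\le Q_r\le Q_{r+1}\le1,\qquad\text{and}\qquad Q_r=Q_{r+1}\ \text{ if }\ \tilde W_r>W_r. \tag{3}
$$

*Upper bound.* The estimate $\hat b_r$ is unbiased for $b_r$. Up to a constant, it is the sample mean of

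$$
Y_i^*\Big[1(U_i\le P_{r-1})+\frac{Q_r-P_{r-1}}{\pi_r}1(P_{r-1}<U_i\le P_r)\Big],
$$

whose second moment is at most $P_{r-1}+(1-P_{r-1})^2/\pi_r\le1/\pi_r$. The weights in (2) satisfy $\sum_k\lambda_{rk}=1$ and $\sum_rw_r\lambda_{rk}\le\tilde w_k$. Jensen's inequality therefore gives

$$
\mathbb E[(\hat\mu-\mu)^2]\le\sum_{r=1}^K\tilde w_r(b_r-\mu)^2+\frac1{N\pi_{\min}}. \tag{4}
$$

Write $x_r=m_r-1/2$ and $L_r=\sum_{j>r}\pi_jx_j$. Then

$$
\begin{aligned}
\sum_{r=1}^K\tilde w_r(\mu-b_r)^2
&=\sum_{r=1}^K\tilde w_r\Big(L_r-\frac{\tilde W_{r-1}}{\tilde w_r}\pi_rx_r\Big)^2\\
&=\sum_{r=1}^K\Big(\tilde W_rL_r^2-\tilde W_{r-1}L_{r-1}^2+\frac{\tilde W_{r-1}\tilde W_r}{\tilde w_r}\pi_r^2x_r^2\Big)\\
&=\sum_{r=2}^{K+1}\frac{\pi_r^2x_r^2}{g_{r-1}-g_r}.
\end{aligned}\tag{5}
$$

The first equality substitutes (1). The second expands the square and uses $L_{r-1}=L_r+\pi_rx_r$. The third telescopes, using $\tilde W_0=0$, $L_K=\pi_{K+1}x_{K+1}$, and $g_{K+1}=0$. Since $x_r^2\le1/4$, (5) is at most $V$.

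*Lower bound.* We draw the population from a prior. Let $x_1,\dots,x_{K+1}$ be a Markov chain on $\{-1/2,1/2\}$, with $x_1$ uniform and

$$
\Pr(x_{r+1}=x_r\mid x_r)=\frac{1+\rho_r}2,\qquad \rho_r=\frac{Q_r-P_r}{Q_{r+1}-P_r}.
$$

By (3), $\rho_r\in[0,1]$. Give every subject with $P_{r-1}<U_i\le P_r$ the response $Y_i^*=x_r+1/2$.

We claim that $\mathbb E[L_r\mid x_1,\dots,x_r]=(Q_r-P_r)x_r$. Both sides vanish at $r=K+1$. If the claim holds at $r+1$, then

$$
\mathbb E[L_r\mid x_1,\dots,x_r]=(\pi_{r+1}+Q_{r+1}-P_{r+1})\rho_rx_r=(Q_r-P_r)x_r,
$$

which completes the backward induction. It follows that $b_r=\mathbb E[\mu\mid x_1,\dots,x_r]$.

When $\tau=r$, the distribution of the data depends on the population only through $x_1,\dots,x_r$. Every estimator thus has prior average risk at least $\sum_rw_re_r$, where $e_r=\mathbb E[(\mu-b_r)^2]$. Set $e_{K+1}=0$. If $\tilde W_r>W_r$, then (3) gives $\rho_r=1$, so $x_{r+1}=x_r$ and $e_{r+1}=e_r$. Consequently,

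$$
\sum_{r=1}^K w_re_r=\sum_{r=1}^KW_r(e_r-e_{r+1})=\sum_{r=1}^K\tilde W_r(e_r-e_{r+1})=\sum_{r=1}^K\tilde w_re_r=V.
$$

The first and third equalities sum by parts. The second holds because $W_r$ and $\tilde W_r$ differ only where they multiply zero. The fourth is (5) with every $x_r^2=1/4$. Maximum risk is at least prior average risk. ∎

A small example shows the source of the gain. Suppose that the survey stops at a response rate of $1/3$ or $2/3$ with equal probability. The two extrapolation errors are $(x_2+x_3)/3$ and $(x_3-x_2)/3$. The first is large when the last two groups agree, and the second is large when they disagree. No population can do both, and $V=4/72$, against $5/72$ for the midpoint of Manski's bounds.

More generally, let $P_r=r/(K+1)$ and $w_r=1/K$, with $K$ even. Then $g_r=K/r$ for $r\le K/2$ and $g$ is linear thereafter, which gives $V=(K+2)/(24(K+1))$. The midpoint has maximum risk $(2K+1)/(24(K+1))$, nearly twice as much for large $K$.

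### 2.4 The Value of Response Timing

Suppose that, once the survey ends, the analyst also interviews $n\ge0$ nonrespondents. Formally, they receive $n$ independent draws of $Y^*$ from the population with $U>P_\tau$. These draws are independent of the original sample given $\tau$ and do not reveal $U$.

Let $\mathcal R_N(n)$ be the resulting minimax risk. Let $\mathcal R^c_N(n)$ be the minimax risk among *cross-sectional* estimators, which use only $\tau$, the final rows $(\hat S_{i\tau},\hat Y_{i\tau})$, and the interviews. Define

$$
D=\sum_{r=1}^Kw_r(1-P_r)^2,\qquad H_n=\frac1{4(1+\sqrt n)^2}.
$$

The constant $H_n$ is the risk of the estimator of Hodges and Lehmann (1950). If $Z$ is the sum of $n\ge1$ independent draws in $[0,1]$ with mean $A$, then $(Z+\sqrt n/2)/(n+\sqrt n)$ has mean squared error at most

$$
\frac{nA(1-A)+n(1/2-A)^2}{(n+\sqrt n)^2}=H_n .
$$

For Bernoulli draws this is an equality, and the estimator is the posterior mean under a Beta$(\sqrt n/2,\sqrt n/2)$ prior. That prior therefore has Bayes risk $H_n$. For $n=0$, the corresponding estimator is $1/2$ and the prior is uniform on $\{0,1\}$.

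**Theorem 2:** *Suppose that Conditions 1–3 hold.*

*a. For every design, every $N$, and every $n\ge0$,*

$$
\mathcal R_N(n)\ge DH_{n+1}\qquad\text{and}\qquad\mathcal R_N^c(n)\le DH_n+\frac1{4N}.
$$

*In particular, $\mathcal R^c_N(n+1)\le\mathcal R_N(n)+1/(4N)$.*

*b. For $K\ge4$, let $h=K^{-1/2}$, $1-P_r=h(1-h)^{r-1}$, and $w_r\propto(1-P_r)^{-2}$. Then for every $n\ge0$,*

$$
\limsup_{N\to\infty}\mathcal R_N(n)\le D(H_{n+1}+2h)\qquad\text{and}\qquad\inf_N\mathcal R^c_N(n)\ge D(H_n-2h).
$$

*Proof of a.* For the upper bound, add $(1-P_\tau)$ times the Hodges–Lehmann estimate of $A_\tau$ to $N^{-1}\sum_i\hat Y_{i\tau}$. Given $\tau$, this sample mean is unbiased for $\mu-(1-P_\tau)A_\tau$, is independent of the interviews, and has variance at most $1/(4N)$.

For the lower bound, let $X(t)$, $t\ge0$, be a Markov process on $\{0,1\}$ that starts uniformly and switches at rate $\gamma>0$. Draw the population by setting $Y^*=X(-\log(1-U))$. With $t_r=-\log(1-P_r)$, a change of variables gives

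$$
A_r=\int_0^\infty e^{-t}X(t_r+t)\,dt .
$$

Let $J=\int_0^\infty e^{-t}1(X(t)=X(0))\,dt$, and let $\xi=e^{-t^*}$, where $t^*$ is the first switching time. Splitting the integral at $t^*$ gives $J=1-\xi J'$, where $J'$ is a copy of $J$ independent of $\xi$. This distributional equation has at most one solution on $[0,1]$, because its right side contracts the Wasserstein distance by the factor $\mathbb E[\xi]<1$. If $J'$ is Beta$(\gamma+1,\gamma)$, then

$$
\mathbb E[(\xi J')^k]=\frac\gamma{\gamma+k}\prod_{j=0}^{k-1}\frac{\gamma+1+j}{2\gamma+1+j}=\prod_{j=0}^{k-1}\frac{\gamma+j}{2\gamma+1+j}.
$$

These are the moments of Beta$(\gamma,\gamma+1)$, so $1-\xi J'$ is again Beta$(\gamma+1,\gamma)$. This is therefore the law of $J$, a fact that also follows from Sethuraman's (1994) stick-breaking construction. By the Markov property and the symmetry of the two states,

$$
A_r\mid\{X(t):t\le t_r\}\ \sim\ \text{Beta}\big(\gamma+X(t_r),\ \gamma+1-X(t_r)\big). \tag{6}
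$$

Now reveal the entire path up to $t_r$ when $\tau=r$. The original sample adds nothing to this information, and $\mu$ equals a known quantity plus $(1-P_r)A_r$. Since $X(t_r)$ is uniform, (6) says that $A_r$ is Beta$(\gamma,\gamma)$, that $X(t_r)$ is one Bernoulli$(A_r)$ trial, and that the rest of the revealed path carries no further information about $A_r$. Given the whole population, the interviews are $n$ more independent Bernoulli$(A_r)$ trials. With $\gamma=\sqrt{n+1}/2$, the Bayes risk given $\tau=r$ is $(1-P_r)^2H_{n+1}$. The prior is the same for every $r$, so averaging over $r$ proves the bound.

*Proof of b.* In this design $w_r(1-P_r)^2=D/K$ for every $r$. Let $s=\sqrt{n+1}$, let $Z$ be the sum of the interview responses, and suppose first that $m_1,\dots,m_\tau$ are known. When $\tau=r$, estimate $\mu$ by $\sum_{j\le r}\pi_jm_j+(1-P_r)\hat A_r$, where

$$
\hat A_r=\frac{Z+m_r+s/2}{s^2+s}\in[0,1].
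$$

This counts the latest local average response as one more interview. Write $a_r=A_r-1/2$. Adding variance and squared bias, and using $(1+s)^2-n=2(1+s)$, gives

$$
\begin{aligned}
s^2(1+s)^2\,\mathbb E[(\hat A_r-A_r)^2]&\le n(1/4-a_r^2)+\big(x_r-(1+s)a_r\big)^2\\
&\le s^2/4-2(1+s)a_r(x_r-a_r).
\end{aligned}
$$

For $2\le r\le K$, the design implies $a_{r-1}=a_r+h(x_r-a_r)$. Squaring and using $|x_r-a_r|\le1$ yields

$$
-2a_r(x_r-a_r)\le\frac{a_r^2-a_{r-1}^2}{h}+h .
$$

We telescope this inequality and bound the squared error at $r=1$ by one:

$$
\frac1K\sum_{r=1}^K\mathbb E[(\hat A_r-A_r)^2]\le H_{n+1}+\frac1K+\frac1{s^2(1+s)}\Big(\frac1{4hK}+h\Big)\le H_{n+1}+2h.
$$

Replacing each $m_j$ by $\hat m_j$ adds mean-zero noise that is independent of $Z$. As in (4), its variance is at most $1/(N\pi_{\min})$. This proves the first inequality.

For the second, let $Y^*$ be binary, with $m=\theta$ on $[0,P_1]$ and $m=A$ on $(P_1,1]$. Draw $\theta$ uniformly on $[0,1]$, and draw $A$ independently from the prior with Bayes risk $H_n$. Given $\tau=r$, the law of the final rows depends on the population only through

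$$
M=P_1\theta+(P_r-P_1)A,
$$

and $\mu=M+(1-P_r)A$. Reveal $M$ to the analyst. Conditional on $A$ and the interviews, its law is within total variation distance $h/(1-h)\le2h$ of the uniform law on $[0,P_1]$. If it had exactly that law, the Bayes risk for $A$ would be $H_n$. Estimates of $A$ can be restricted to $[0,1]$, where the loss is at most one, so the actual Bayes risk is at least $H_n-2h$. Multiplying by $w_r(1-P_r)^2$ and summing completes the proof. ∎

Since $H_0=1/4$ and $H_1=1/16$, timing data can at most halve the large-sample minimax root mean squared error, and part b shows that this factor is sharp. The designs in part b have response rates near one. Theorem 1 gives the attainable risk for any other design without interviews.

### 2.5 Practical Considerations Regarding the Bounds

#### 2.5.1 Sensitivity to the Loss Function

The same prior limits interval estimation.

**Corollary:** *Suppose that Conditions 1–3 hold and $n=0$. If a confidence set $C$ covers $\mu$ with probability at least $1-\alpha$ in every population, averaging over $\tau$, then in some population*

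$$
\mathbb E\Big[\frac{\text{length}(C)}{1-P_\tau}\Big]\ge1-\sqrt\alpha .
$$

*Proof.* Take $\gamma=1$ in (6), so that the posterior density of $A_\tau$ is $2a$ or $2(1-a)$ on $[0,1]$. A set of relative length $\ell$ then misses with posterior probability at least $(1-\ell)_+^2$. Averaging over the prior and applying Jensen's inequality gives $\alpha\ge(1-\mathbb E[\ell])_+^2$. ∎

Manski's bounds have width $1-P_\tau$. In some population, a uniformly valid 95% interval must retain more than 77% of that width on average.

#### 2.5.2 Sensitivity to the Strength of Selection

Response aversion fully determines responses in the priors behind Theorems 1 and 2a. An analyst may believe that selection is much weaker. Let $o_r=(1-P_r)/P_r$ denote the odds of nonresponse, and let $\bar m_r=\mathbb E[Y_i^*\mid U_i\le P_r]$ denote the uncorrected mean.

**Theorem 3:** *Suppose that Conditions 1–3 hold and $n=0$. Restrict attention to populations with $\operatorname{Var}(m(U_i))\le\sigma^2$, where $\sigma^2\le\min_{r\le K}P_r(1-P_r)/4$. Let $B=\max_{r\le K}W_ro_r$. Then the minimax risk lies between $\sigma^2B$ and $\sigma^2B+1/(N\pi_{\min})$, while the uncorrected mean satisfies*

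$$
\sum_{r=1}^Kw_r(\bar m_r-\mu)^2\le\sigma^2\min\Big\{4B,\ \sum_{r=1}^Kw_ro_r\Big\}.
$$

In large samples, a correction can thus again at most halve the worst-case root mean squared error. The mathematics here is closer to known results. The formula for $B$ parallels Arveson's (1975) distance formula, and the factor four is that of the weighted Hardy inequality (Muckenhoupt, 1972). For $K=1$, the bound on the uncorrected mean follows from Meng's (2018) identity. We give a direct proof.

*Proof.* Let $k$ attain the maximum defining $B$, and let $c=\sigma/\sqrt{P_k(1-P_k)}\le1/2$. Consider the two populations with $Y^*=1/2$ for $U\le P_k$ and $Y^*=1/2\pm c$ otherwise. Both have variance $\sigma^2$, and they generate the same data when $\tau\le k$. Their means differ by $2c(1-P_k)$, so the average of the two risks is at least $W_kc^2(1-P_k)^2=\sigma^2B$.

For the upper bound, use (1) and (2) with $Q_r=1$ and $\tilde W_r=BP_r/(1-P_r)$. The derivation of (4) still applies, since it requires only $Q_r\in[P_r,1]$ and an increasing sequence $\tilde W_r\ge W_r$ with $\tilde W_0=0$. We have

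$$
\sum_{r=1}^K\tilde w_r(b_r-\mu)^2=B\sum_{r=1}^K\frac{\pi_r(1-P_r)}{1-P_{r-1}}(m_r-A_r)^2=B\sum_{r=1}^{K+1}\pi_r(m_r-\mu)^2\le B\sigma^2 .
$$

The first equality uses $b_r-\mu=(1-P_r)(m_r-A_r)$. The second decomposes the between-group variance by splitting off one group at a time.

For the uncorrected mean, let $f$ interpolate linearly between the points $(o_r,\bar m_r)$ for $r\le K+1$, so that $f(0)=\mu$. Splitting off the groups in the reverse order gives

$$
\int_0^{o_1}f'(t)^2dt=\sum_{r=2}^{K+1}\frac{\pi_rP_{r-1}}{P_r}(m_r-\bar m_{r-1})^2\le\sigma^2 .
$$

The Cauchy–Schwarz inequality yields both $(\bar m_r-\mu)^2\le o_r\sigma^2$ and

$$
(\bar m_r-\mu)^2\le2\sqrt{o_r}\int_0^{o_r}\sqrt t\,f'(t)^2dt. \tag{7}
$$

For $t\in(0,o_1]$, let $j$ be the last index with $o_j\ge t$. Then

$$
\sum_{r\le j}w_r\sqrt{o_r}\le\sqrt B\sum_{r\le j}\frac{w_r}{\sqrt{W_r}}\le2\sqrt{BW_j}\le\frac{2B}{\sqrt t}.
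$$

Multiplying (7) by $w_r$, summing, and exchanging the sum and integral gives the bound $4B\sigma^2$. ∎

#### 2.5.3 Sensitivity to the Stopping Rule

Our upper bounds require knowledge of the design, including the response rates that unsent requests would have produced. Our lower bounds remain valid without that knowledge.

The guarantees also average over $\tau$. Conditional on its realized value, the identified set under Conditions 1–3 is still Manski's interval. If the number of requests is fixed and an estimate is published after each one, Theorems 1 and 3 apply to the weighted average error of those estimates, with weights $w_r$.

## 3 Application: The Wisconsin Entrepreneurship Survey

We calibrate a design to HEG's Table A.1. We use the cumulative response rates from fall 2021, the term with the most requests, and draw the total number of requests from its distribution across their ten terms. Requests six and seven have the same reported response rate, so we pool them. The totals were not reported to be randomized, so the exercise is illustrative.

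| Total requests | 2 | 3 | 4 | 5 | 6 or 7 |
|---|---|---|---|---|---|
| Probability $w_r$ | 0.1 | 0.2 | 0.2 | 0.3 | 0.2 |
| Response rate $P_r$ | 0.11 | 0.12 | 0.13 | 0.14 | 0.16 |
| Virtual response rate $Q_r$ | 0.110 | 0.125 | 0.145 | 0.157 | 0.240 |

No ironing is needed. After the longest survey, the minimax estimator lets the latest compliers stand in for a further 8% of the population. Its large-sample worst-case root mean squared error is $\sqrt V\approx0.421$, compared with $\sqrt D/2\approx0.433$ for the midpoint of Manski's bounds.

If selection is weak, with $\sigma\le0.15$, Theorem 3 gives $B=5.25$. The best correction has worst-case root mean squared error of about $2.29\sigma$, and the uncorrected mean has at most $2.56\sigma$. HEG's normal model, fitted to the pooled terms with covariates, yields standard errors of 0.020 for men and 0.015 for women. In our design, an error of 0.020 can be guaranteed only if the standard deviation of $m(U_i)$ is known to be below one percentage point. Otherwise, precision of that order must come from further assumptions.

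## 4 Conclusion

For bounded outcomes, valid requests, and a known independent stopping distribution, we have found the exact large-sample minimax risk of estimating a population mean from a request panel. The optimal estimator is linear in the local average responses that HEG identify, so finer timestamps and nonlinear methods cannot improve on it by this criterion. Random stopping gives late respondents a worst-case value that they lack at a fixed response rate. That value can approach, but cannot exceed, the value of one more interview with a randomly chosen nonrespondent.
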